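\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}
\usepackage{mathrsfs}
\usepackage{dsfont}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathds{1}}

\title[Removing the Stopping Rule from Sequential Inference for a B.M.'s Drift]{Removing the Stopping Rule from Sequential Inference for a Brownian Motion's Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare sequential and non-sequential observation of a Brownian motion in $\R^d$ with unknown drift $\mu$, for all loss functions at once. Suppose a stopping time satisfies $S:=\int_0^\infty\sup_\mu\Prob_\mu(\tau>t)\,dt<\infty$, where the supremum runs over the possible drifts. We show that the stopped path can be simulated \textit{exactly} from a sample whose random length is drawn before observation begins and has mean at most $4000S$. A sample of deterministic length $k\sup_\mu\E_\mu\tau$ produces a law bounded by a constant multiple of the law of the stopped path when $k>4$, and in general it cannot when $k<4$. No constant depends on the dimension or on the set of drifts. We apply this to Bayesian soft classification with any finite number of classes and any continuous concave penalty. Optimal stopping is worth no more than multiplying the squared signal-to-noise ratio of a fixed sample by $4000/\eta$, where $\eta$ is the least prior mass of an orbit of the problem's symmetry group. Symmetric problems have $\eta=1$, and the order $1/\eta$ cannot be improved.
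\end{abstract}

\maketitle

\section{Introduction and problem set-up}

Campbell and Zhang \cite{campbell2025soft} solved a soft classification version of the two-hypothesis testing problem for the drift of a Brownian motion \cite{shiryaev1967two}. Our starting point is the same problem with many classes. A label $\theta\in\{1,\dots,n\}$ is drawn from a prior $\pi$ with positive entries, and an observer watches
\[X_t=\alpha\mu_\theta t+\sigma W_t.\]
Here $\mu_1,\dots,\mu_n\in\R^d$ and $\alpha,\sigma>0$ are known, and $W$ is a $d$-dimensional Brownian motion independent of $\theta$. The posterior $\Pi_t$ takes values in the simplex $\Delta$ of probability vectors.

The observer pays $c>0$ per unit of time, stops at a time $\tau$, and suffers a loss $\mathscr{L}(\theta,\Pi_\tau)$. Conditioning on the observations replaces this loss by the penalty $g(\Pi_\tau)$, where $g(p):=\sum_ip_i\mathscr{L}(i,p)$. By Brownian scaling the parameters $\alpha,\sigma,c$ matter only through
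\[K:=\alpha^2/(c\sigma^2),\]
the squared information ratio per unit cost. We therefore take $\alpha=\sigma=1$ and study
\begin{equation}\label{eqn:problem}
V_*(K):=\inf_{\tau}\E\left[K^{-1}\tau+g(\Pi_\tau)\right],
\end{equation}
where $\tau$ ranges over the finite, possibly randomized, stopping times of $X$. We ask very little of the penalty.

\begin{assumption}\label{ass:g}
The function $g:\Delta\to\R$ is continuous and concave.
\end{assumption}

\begin{example}[Soft, hard and list classification]\label{ex:penalties}
The cross-entropy loss gives $g(p)=-\sum_ip_i\log p_i$, and the $L_2$ loss gives $g(p)=1-|p|^2$. Every decision problem with finitely many actions $a$ and a finite loss $\ell$ is also covered, through $g(p)=\min_a\sum_ip_i\ell(i,a)$. For instance, if the observer must name $m$ classes and pays $1$ when $\theta$ is not among them, then $1-g(p)$ is the sum of the $m$ largest entries of $p$.
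\end{example}

For $n=2$ the value is expressed in \cite{campbell2025soft} through a convex envelope. That argument is one-dimensional, and no comparable formula is known for $n\geq3$. An observer who fixes the sample size in advance has a much simpler problem, with value
\begin{equation}\label{eqn:fixed}
V_0(K):=\inf_{T\geq0}\left\{K^{-1}T+R(T)\right\},\qquad R(T):=\E[g(\Pi_T)].
\end{equation}
How much can be gained by solving \eqref{eqn:problem} in place of \eqref{eqn:fixed}? For a test between two drifts with equal error probabilities, stopping saves up to $75\%$ of the sample \cite{doerks2026relative}. One might expect the gain to grow without bound as the number of classes, the dimension and the penalty are varied.

To state the answer, call a permutation of the labels a \textit{symmetry} if it preserves the distances $|\mu_i-\mu_j|$, the prior $\pi$ and the penalty $g$. The symmetries form a group, and we set
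\begin{equation}\label{eqn:eta}
\eta:=\min\{\pi(O):O\text{ is an orbit of this group}\}\geq\min_i\pi_i .
\end{equation}
The problem is called \textit{symmetric} if there is a single orbit, that is, if $\eta=1$.

\begin{example}[Symmetric problems]
Take a uniform prior and the cross-entropy, $L_2$ or list penalty. The problem is symmetric if the means are orthogonal vectors of equal length, the vertices of a regular polygon or of a cube, or the words of a binary linear code written with the symbols $\pm1$.
\end{example}

We will prove in Theorem \ref{thm:value} that, under Assumption \ref{ass:g} alone,
\begin{equation}\label{eqn:sandwich}
V_0(4000K/\eta)\leq V_*(K)\leq V_0(K),\qquad K>0,
\end{equation}
and in Proposition \ref{prop:eta} that the order $1/\eta$ is best possible. In a symmetric problem, optimal stopping is thus worth at most a fixed increase of the information ratio, whatever the number of classes, the dimension or the penalty.

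The bound \eqref{eqn:sandwich} comes from two results about stopped Brownian motion which involve neither a prior nor a loss, and these are our main contribution. The first (Theorem \ref{thm:domination}) says that a sample of deterministic length $T>4t$ can be turned into an imitation of the stopped path whose law, under every drift $\mu\in\R^d$, is at most
\[\Prob_\mu(\tau\leq t)^{-T/(T-4t)}\]
times the true law. Both the threshold $4$ and the exponent are sharp. The second (Theorem \ref{thm:exact}) says that the imitation can be made exact on any given set of drifts if the length of the sample is random, though still independent of the signal. The mean length needed is at most $4000\int_0^\infty\sup_\mu\Prob_\mu(\tau>t)\,dt$. We do not determine the best constant here, and only show that it lies between $4$ and $4000$.

The obvious way to remove a stopping rule is to run it several times with a deadline and keep a run that finishes. With $m$ runs this fails with probability about $2^{-m}$. The resulting additive error is useless when the risk in question, or the gain from observing at all, is much smaller than that. A majority vote does not repair it, because in a general problem (list classification is an example) many different decisions are acceptable and separate runs need not agree. Our results have no additive error.

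After a review of earlier work in Section \ref{sec:lit}, we treat samples of deterministic length in Section \ref{sec:domination} and exact simulation in Section \ref{sec:exact}. Section \ref{sec:value} returns to soft classification and proves \eqref{eqn:sandwich}. Section \ref{sec:sharp} shows which features of the results cannot be improved, and Section \ref{sec:conclusion} lists some open questions.

\subsection{Related Literature}\label{sec:lit}
The saving of a sequential test over a fixed sample was the selling point of Wald's paper \cite{wald1945sequential}. For two simple hypotheses its limit at small error probabilities was found by Aivazian \cite{aivazian1959comparison} and Bechhofer \cite{bechhofer1960note}. The sharpest Brownian result we know is due to Doerks, Ekstr\"om and Wang \cite{doerks2026relative}, who show that with equal error probabilities the saving always lies between $36\%$ and $75\%$. Asymptotic comparisons for one-sided hypotheses are made in \cite{berk1975comparing}, and the theory of multihypothesis tests \cite{dragalin1999multihypothesis,lorden1977nearly} describes a fixed model as the cost of observation vanishes. At the other extreme, Wolfowitz \cite{wolfowitz1950minimax} and Kiefer \cite{kiefer1957invariance} showed that stopping gives no minimax advantage in suitable translation invariant estimation problems. Each of these results concerns a particular type of loss or parameter set. Problems close to \eqref{eqn:problem} are studied by optimal stopping methods in \cite{campbell2026exciting,ekstrom2022least,ekstrom2022multi}.

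Simulating one experiment from another is the subject of Blackwell's theory \cite{blackwell1953equivalent}. The closest work in this direction is by Li and Liu \cite{li2026ranking}. For finitely many states they reproduce exactly a stopped experiment from one source by means of a stopping rule for another source, with a remainder term that depends on the two sources. Bernoulli factories \cite{keane1994bernoulli,nacu2005fast} likewise achieve exactness by sampling for a data-dependent time. Here the simulator may not look at the data when choosing its sample size, and the constants are uniform over all sets of drifts. In this respect Theorem \ref{thm:exact} is a statistical relative of Klass's decoupling inequality \cite{klass1988best}, which bounds moments of a stopped sum by those of a sum stopped at an independent time.

Our analytic tools are the hypercontractive inequalities of Nelson \cite{nelson1973free} and Borell \cite{borell1982positivity}; see also \cite{mossel2013reverse}. The idea of smoothing the indicator of an event and controlling it from below by reverse hypercontractivity appears in the converse bounds of Liu, van Handel and Verd\'u \cite{liu2019second}. Sampling one term of an infinite series at random is a familiar device in unbiased simulation \cite{rhee2015unbiased}.

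\section{Samples of deterministic length}\label{sec:domination}

In this section and the next there is no prior. We work on the canonical space of a pair $(U,X)$. Under $\Prob_\mu$, $\mu\in\R^d$, the process $X_t-\mu t$ is a standard Brownian motion and $U$ is an independent uniform variable used for randomization. Stopping times refer to $\F_t:=\sigma(U,X_s:s\leq t)$. The measures $\Prob_\mu$ are equivalent on each $\F_t$.

Given $X_T=x$, the path on $[0,T]$ is a Brownian bridge from $0$ to $x$, whatever the drift. For an $\F_T$-measurable $\zeta\geq0$ we write $\E[\zeta|X_T]$ for the version of the conditional expectation obtained by integrating over $U$ and this bridge. It does not depend on $\mu$.

Everything seen by an observer who stops at $\tau$ is contained in the record
\[Y:=(U,\tau,X_{\cdot\wedge\tau}),\]
which takes values in a Polish space $E$. We denote its law under $\Prob_\mu$ by $Q_\mu$. Note that $\{Y\in\Gamma,\ \tau\leq t\}\in\F_t$ for Borel sets $\Gamma\subset E$. The goal of this section is the following theorem.

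\begin{theorem}\label{thm:domination}
Let $\tau$ be a stopping time, let $t>0$ be such that $\Prob_0(\tau\leq t)>0$, and let $T>4t$. There is a Markov kernel $\kappa$ from $\R^d$ to $E$ such that, for all $\mu\in\R^d$ and all Borel sets $\Gamma\subset E$,
\begin{equation}\label{eqn:domination}
\E_\mu[\kappa(X_T,\Gamma)]\leq\Prob_\mu(\tau\leq t)^{-\frac{T}{T-4t}}\ \Prob_\mu(Y\in\Gamma,\ \tau\leq t).
\end{equation}
\end{theorem}

We first put the hypercontractive inequalities in a convenient form. Throughout, $\xi$ is a standard Gaussian vector. For a Borel function $f\geq0$ on $\R^d$, a variance $v>0$ and an exponent $r\neq0$, define
\[M_r^vf(y):=\left(\E\left[f(y+\sqrt v\,\xi)^r\right]\right)^{1/r}.\]

\begin{lemma}[Nelson, Borell]\label{lem:hyper}
Let $v_1,v_2,r_2>0$ and $r_1\neq0$, and suppose that $r:=(r_1v_1+r_2v_2)/(v_1+v_2)$ is positive. Then
\[M_{r_1}^{v_1}M_{r_2}^{v_2}f\leq M_r^{v_1+v_2}f\ \ \text{if }r_1\geq r_2,\qquad M_{r_1}^{v_1}M_{r_2}^{v_2}f\geq M_r^{v_1+v_2}f\ \ \text{if }r_1\leq r_2.\]
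\end{lemma}

\begin{proof}
Let $O_\rho F(x):=\E[F(\rho x+\sqrt{1-\rho^2}\,\xi)]$ for $F\geq0$ and $\rho\in(0,1)$. Take norms with respect to the standard Gaussian measure, and suppose $p-1=\rho^2(q-1)$. Nelson's theorem \cite{nelson1973free} states that $\|O_\rho F\|_q\leq\|F\|_p$ if $q\geq1$. Borell's theorem \cite{borell1982positivity} states that $\|O_\rho F\|_q\geq\|F\|_p$ if $q\leq1$, negative values included. Apply them with $F(x)=f(y+\sqrt{v_1+v_2}\,x)^{r_2}$, $\rho^2=v_1/(v_1+v_2)$, $q=r_1/r_2$ and $p=r/r_2$.
\end{proof}

Next, let $T=kt$ with $k>2$, and split the sample into two blocks with averages
\[A:=\frac{X_t}{t},\qquad B:=\frac{X_T-X_t}{T-t}.\]
Under $\Prob_\mu$ these are Gaussian with mean $\mu$ and covariances $t^{-1}I$ and $(T-t)^{-1}I$, and $B$ is independent of $\F_t$. Given $X_T=Ty$, on the other hand, $(A,B)$ has the law of $(y+\sqrt{v_A}\,\xi,\ y-\sqrt{v_B}\,\xi)$, where
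\[v_A:=\frac{k-1}{kt},\qquad v_B:=\frac{1}{k(k-1)t}.\]
With or without the conditioning, the two variances differ by the same amount
\begin{equation}\label{eqn:v}
v:=v_A-v_B=\frac1t-\frac1{T-t}=\frac{k-2}{(k-1)t}.
\end{equation}
For an $\F_t$-measurable $w\geq0$, define the function $\overline w$ by $\overline w(A)=\E[w|X_t]$. Then for Borel $\varphi\geq0$,
\begin{equation}\label{eqn:conditional}
\E[w\varphi(B)|X_T=Ty]=\E\left[\overline w(y+\sqrt{v_A}\,\xi)\,\varphi(y-\sqrt{v_B}\,\xi)\right].
\end{equation}

The plan is to draw a bridge ending at $X_T$ and force it to stop by time $t$, by giving it the weight $w=\ind_{\{\tau\leq t\}}$. The difficulty is that the normalizing constant $\E[w|X_T]$ can be very small. We correct this with a second weight which depends only on $B$. Because $B$ is independent of $\F_t$, this weight affects the law of the first block only through its mean. Because $B$ is tied to $A$ once $X_T$ is given, it can nevertheless lift the normalizing constant above $1$ for \textit{every} value of $X_T$.

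\begin{proposition}\label{prop:weight}
Let $k>4$, and let $w$ be an $\F_t$-measurable variable with values in $[0,1]$ which is not a.s.\ zero. There is a Borel function $f:\R^d\to[1,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] $Z:=\E[wf(B)|X_T]\geq1$.
\item[(ii)] If $0<m<(k-2)^2/k$ and $s:=\frac{(k-2)^2-mk}{k(k-1)}$, then for every $\mu\in\R^d$,
\[\left(\E_\mu[f(B)^m]\right)^{1/m}\leq\left(\E_\mu[w^s]\right)^{-1/s}.\]
\end{enumerate}
\end{proposition}

\begin{proof}
Put $r:=(k-2)/k$ and $h:=M_r^v\overline w$. Then $0<h\leq1$, and we take $f:=1/h$.

For (i), let $\beta:=(k-2)/(k-1)$, so that $\beta/(1-\beta)=k-2$. Write $\overline w(A)^\beta=(\overline w(A)f(B))^\beta\,h(B)^\beta$ and apply H\"older's inequality conditionally on $X_T=Ty$. In view of \eqref{eqn:conditional} this gives
\begin{equation}\label{eqn:holder}
M_\beta^{v_A}\overline w(y)\leq Z\cdot M_{k-2}^{v_B}h(y).
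\end{equation}
Now $k-2\geq r$, and
\[\frac{(k-2)v_B+rv}{v_B+v}=\frac{k}{k-1}\cdot\frac{(k-2)+(k-2)^2}{k(k-1)}=\beta.\]
The first inequality of Lemma \ref{lem:hyper} therefore yields $M_{k-2}^{v_B}h\leq M_\beta^{v_A}\overline w$. Both sides are positive and finite, so \eqref{eqn:holder} forces $Z\geq1$.

For (ii), use the second inequality of Lemma \ref{lem:hyper} with $r_1=-m$, $v_1=1/(T-t)$, $r_2=r$ and $v_2=v$. By \eqref{eqn:v} the total variance is $1/t$, and the averaged exponent is $(r(k-2)-m)/(k-1)=s\in(0,1)$. Hence
\[\left(\E_\mu[f(B)^m]\right)^{-1/m}=M_{-m}^{1/(T-t)}h(\mu)\geq M_s^{1/t}\overline w(\mu)\geq\left(\E_\mu[w^s]\right)^{1/s},\]
where the last step is the conditional Jensen inequality.
\end{proof}

We record how this will be used. Take $m=1$, so that $s=1-4/k$. Then $\E_\mu Z<\infty$, and the weight $u:=wf(B)/Z$ satisfies $\E[u|X_T]=1$ a.s. Since $Z\geq1$ and $B$ is independent of $\F_t$, every $\F_t$-measurable $\zeta\geq0$ satisfies
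\begin{equation}\label{eqn:weighted}
\E_\mu[u\zeta]\leq\E_\mu[f(B)]\,\E_\mu[w\zeta]\leq\left(\E_\mu[w^s]\right)^{-1/s}\E_\mu[w\zeta].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:domination}]
Take $w=\ind_{\{\tau\leq t\}}$ and $\kappa(x,\Gamma):=\E[u\ind_\Gamma(Y)|X_T=x]$. This is a probability measure unless $x$ belongs to the null set where $Z=\infty$, and there we define it arbitrarily. As $u$ vanishes on $\{\tau>t\}$, the bound \eqref{eqn:domination} is \eqref{eqn:weighted} with $\zeta=\ind_{\{Y\in\Gamma,\,\tau\leq t\}}$ and $1/s=T/(T-4t)$.
\end{proof}

In terms of the expected sample size, the theorem reads as follows.

\begin{corollary}\label{cor:domination}
For each $k>4$ there is a constant $C_k$, depending only on $k$, with the following property. For every stopping time $\tau$ and every $S>0$ there is a Markov kernel $\kappa$ such that
\[\E_\mu[\kappa(X_{kS},\cdot)]\leq C_k\,Q_\mu\qquad\text{for all $\mu\in\R^d$ with }\E_\mu\tau\leq S.\]
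One can take $C_{12}=8$, and $C_k\to1$ as $k\to\infty$.
\end{corollary}

\begin{proof}
We may assume that such a $\mu$ exists. Choose $\lambda\in(1,k/4)$ and apply Theorem \ref{thm:domination} with $t=\lambda S$. Markov's inequality gives $\Prob_\mu(\tau\leq t)\geq1-1/\lambda$, so the claim holds with $C_k=(1-1/\lambda)^{-k/(k-4\lambda)}$. Take $\lambda=2$ for $k=12$, and $\lambda=k/8$ for large $k$.
\end{proof}

Any terminal decision rule can be applied to the output of $\kappa$ in place of $Y$. Thus a sequential procedure with $\E_\mu\tau\leq S$ on some set of drifts has a counterpart with sample size $12S$ whose risk is at most $8$ times as large. This holds at each of those drifts and for every non-negative loss function simultaneously.

\section{Exact simulation}\label{sec:exact}

We now remove the multiplicative constant by letting the sample size be random. Fix a non-empty set of drifts $\Lambda\subset\R^d$ and a stopping time $\tau$, and put
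\begin{equation}\label{eqn:S}
p(t):=\sup_{\mu\in\Lambda}\Prob_\mu(\tau>t),\qquad S:=\int_0^\infty p(t)\,dt.
\end{equation}
If the law of $\tau$ is the same for all $\mu\in\Lambda$, then $S$ is its mean. In general, Markov's inequality gives $S\leq2\sup_{\mu\in\Lambda}(\E_\mu\tau^2)^{1/2}$.

\begin{theorem}\label{thm:exact}
Suppose $S<\infty$. There exist a random time $T$, independent of $X$ and with a law that does not depend on $\mu$, and a Markov kernel $\kappa$ from $[0,\infty)\times\R^d$ to $E$, such that
\[\E T\leq4000\,S\qquad\text{and}\qquad\E_\mu[\kappa(T,X_T,\cdot)]=Q_\mu\ \ \text{for all }\mu\in\Lambda.\]
\end{theorem}

The proof breaks $Q_\mu$ into pieces, each of which can be generated from a sample of fixed length by a procedure that is allowed to fail. We say that a family $(\nu_\mu)_{\mu\in\Lambda}$ of measures on $E$ is \textit{$(a,b)$-representable} if there are countably many numbers $a_i,T_i\geq0$ and sub-Markov kernels $\kappa_i$ such that
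\begin{equation}\label{eqn:representation}
\nu_\mu=\sum_ia_i\,\E_\mu[\kappa_i(X_{T_i},\cdot)]\ \ \text{for all }\mu\in\Lambda,\qquad\sum_ia_i\leq a,\qquad\sum_ia_iT_i\leq b.
\end{equation}
When countably many families are added, their parameters add. The basic example comes from an $\F_T$-measurable weight $\zeta\geq0$ which vanishes on $\{\tau>T\}$. Using the single kernel $a^{-1}\E[\zeta\ind_\Gamma(Y)|X_T=x]$, we see that
\begin{equation}\label{eqn:basic}
\E[\zeta|X_T]\leq a\quad\Longrightarrow\quad\E_\mu[\zeta;Y\in\cdot\,]\ \text{ is $(a,aT)$-representable.}
\end{equation}

The hypothesis of \eqref{eqn:basic} is a pointwise bound, while we only have information about averages. The first lemma bridges this gap. For an $\F_t$-measurable $w\geq0$, let
\[\|w\|_{(t)}:=\sup_{\mu\in\Lambda}\left(\E_\mu\left[\E[w|X_t]^2\right]\right)^{1/2}.\]

\begin{lemma}\label{lem:decomposition}
If $\|w\|_{(t)}\leq a<\infty$, then there are $\F_{4^it}$-measurable variables $w_i\geq0$, $i\geq1$, such that
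\[w=\sum_{i\geq1}w_i\ \ \Prob_\mu\text{-a.s. for all }\mu\in\Lambda,\qquad\text{and}\qquad\E[w_i|X_{4^it}]\leq8^{2-i}a.\]
If $w$ does not depend on $U$, then neither do the $w_i$.
\end{lemma}

\begin{proof}
If $w=0$ a.s.\ we take $w_i=0$. Otherwise we use the two blocks of Section \ref{sec:domination} with $k=4$, so that $v_A=3/(4t)$, $v_B=1/(12t)$ and $v=2/(3t)$. Let $h:=M_2^v\overline w$. The function $\overline w$ is square integrable under a Gaussian law of variance $1/t$, and $v,v_A<1/t$. Hence $h$ and $M_{4/3}^{v_A}\overline w$ are finite and positive everywhere. Define
\[w_1:=w\ind_{\{h(B)\leq8a\}},\qquad w':=w\ind_{\{h(B)>8a\}}.\]

By \eqref{eqn:conditional} and the inequalities of H\"older and Markov,
\[\E[w_1|X_{4t}=4ty]\leq M_{4/3}^{v_A}\overline w(y)\ \Prob\left(h(y-\sqrt{v_B}\,\xi)\leq8a\right)^{1/4}\leq8a\,\frac{M_{4/3}^{v_A}\overline w(y)}{M_{-4}^{v_B}h(y)}.\]
Since $(-4v_B+2v)/v_A=4/3$, the second inequality of Lemma \ref{lem:hyper} shows that the last ratio is at most $1$. Thus $\E[w_1|X_{4t}]\leq8a$.

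To bound the remainder, let $\mu\in\Lambda$. By \eqref{eqn:v} we have $\E_\mu[h(B)^2]=\E_\mu[\overline w(A)^2]\leq a^2$, and so $\Prob_\mu(h(B)>8a)\leq1/64$. Jensen's inequality and the independence of $A$ and $B$ now give
\[\E_\mu\left[\E[w'|X_{4t}]^2\right]\leq\E_\mu[\overline w(A)^2]\ \Prob_\mu(h(B)>8a)\leq a^2/64.\]
In other words, $\|w'\|_{(4t)}\leq a/8$. We repeat the construction with $(w',4t,a/8)$ in place of $(w,t,a)$ to obtain $w_2$, and so on. After $i$ steps the remainder is non-negative and has mean at most $8^{-i}a$ under each $\Prob_\mu$, $\mu\in\Lambda$. It follows that the $w_i$ sum to $w$.
\end{proof}

We will use the elementary sums
\begin{equation}\label{eqn:sums}
\sum_{i\geq1}8^{2-i}=\frac{64}{7}<10,\qquad\sum_{i\geq1}8^{2-i}4^i=64.
\end{equation}
The next lemma deals with the paths that stop late. The trivial estimate $\|\ind_{\{\tau>t\}}\|_{(t)}\leq\sqrt{p(t)}$ is too weak for this purpose, but the square root can be removed on average over time scales.

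\begin{lemma}\label{lem:tail}
Suppose $0<S<\infty$. The family $\Prob_\mu(Y\in\cdot\,,\ \tau>4S)$ is $(35,896S)$-representable.
\end{lemma}

\begin{proof}
For $j\in\mathbb{Z}$ let $t_j:=4^{j+1}S$ and $a_j:=\|\ind_{\{\tau>t_j\}}\|_{(t_j)}$, and define $f_j$ by $f_j(X_{t_j}/t_j)=\E[\ind_{\{\tau>t_j\}}|X_{t_j}]$. Since $\{\tau>t_j\}\subset\{\tau>t_{j-1}\}$, formula \eqref{eqn:conditional} with $\varphi=1$ gives $f_j\leq M_1^{3/t_j}f_{j-1}$. By the first inequality of Lemma \ref{lem:hyper}, for $\mu\in\Lambda$,
\[M_5^{1/t_j}f_j(\mu)\leq M_5^{1/t_j}M_1^{3/t_j}f_{j-1}(\mu)\leq M_2^{1/t_{j-1}}f_{j-1}(\mu)\leq a_{j-1}.\]
We also have $M_1^{1/t_j}f_j(\mu)\leq p(t_j)$. Interpolating between these two norms, we get $a_j\leq p(t_j)^{3/8}a_{j-1}^{5/8}$, or
\[a_jt_j\leq\left(p(t_j)t_j\right)^{3/8}\left(4a_{j-1}t_{j-1}\right)^{5/8}.\]
The sum $\Sigma_J:=\sum_{j\leq J}a_jt_j$ is finite because $a_j\leq1$, and $\sum_jp(t_j)t_j\leq4S/3$ because $p$ is non-increasing. H\"older's inequality yields $\Sigma_J\leq(4S/3)^{3/8}(4\Sigma_J)^{5/8}$. Solving for $\Sigma_J$ and letting $J\to\infty$, we find
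\[\sum_{j\in\mathbb{Z}}a_jt_j\leq4^{5/3}\cdot\frac{4S}{3}\leq14S.\]

Now fix $j\geq0$. Apply Lemma \ref{lem:decomposition} to $w=\ind_{\{\tau>t_j\}}$, and apply \eqref{eqn:basic} to each weight $w_i\ind_{\{\tau\leq t_{j+1}\}}$ at the time $4^it_j\geq t_{j+1}$. By \eqref{eqn:sums}, the family $\Prob_\mu(Y\in\cdot\,,\ t_j<\tau\leq t_{j+1})$ is $(10a_j,64a_jt_j)$-representable. Since $\tau<\infty$ $\Prob_\mu$-a.s.\ for $\mu\in\Lambda$, it remains to sum over $j\geq0$. We have $10\sum_{j\geq0}a_j\leq140S/t_0=35$ and $64\sum_{j\geq0}a_jt_j\leq896S$.
\end{proof}

A simulator built from these pieces sometimes fails, and it must then return something. We will have it return the imitation of Section \ref{sec:domination}, and arrange for the successful attempts to cancel the error in that imitation exactly. The following proposition makes this possible.

\begin{proposition}\label{prop:residual}
Suppose $0<S<\infty$. There is a Markov kernel $\kappa_0$ such that, with $N_\mu:=\E_\mu[\kappa_0(X_{32S},\cdot)]$, the differences
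\[\nu_\mu:=Q_\mu-\tfrac1{24}N_\mu,\qquad\mu\in\Lambda,\]
are non-negative measures and form a $(36,1120S)$-representable family.
\end{proposition}

\begin{proof}
Let $t:=4S$ and $w:=\ind_{\{\tau\leq t\}}$. Since $tp(t)\leq S$, we have $\E_\mu w\geq3/4$ for $\mu\in\Lambda$. Take $f$ and $Z$ from Proposition \ref{prop:weight} with $k=8$, and let $\kappa_0$ be the kernel constructed in the proof of Theorem \ref{thm:domination}. Then
\[N_\mu=\E_\mu[wf(B)/Z;\,Y\in\cdot\,].\]
Part (ii) of that proposition with $m=2$, for which $s=5/14$, gives
\[\left(\E_\mu[f(B)^2]\right)^{1/2}\leq(4/3)^{14/5}\leq21/8,\qquad\mu\in\Lambda.\]

The process $X'_r:=X_{t+r}-X_t$ is a Brownian motion with drift $\mu$ which is independent of $\F_t$, and $f(B)$ is a function of $X'_{7t}$. We apply Lemma \ref{lem:decomposition} to this process, at time $7t$ and with $a=21/8$. It gives $f(B)=\sum_{i\geq1}\varphi_i$, where $\varphi_i\geq0$ is a functional of $X'$ on $[0,s_i]$ and
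\[s_i:=7t\cdot4^i,\qquad\E[\varphi_i|X'_{s_i}]\leq b_i:=\tfrac{21}{8}\,8^{2-i}.\]
By \eqref{eqn:sums}, $\sum_ib_i=24$ and $\sum_ib_i4^i=168$. Define
\[\psi_i:=\E\left[\varphi_i/Z\,\middle|\,\F_t,X'_{s_i}\right].\]
This is computed by integrating over the bridge of $X'$ on $[0,s_i]$, so it does not depend on $\mu$. Since $Z\geq1$, we have $0\leq\psi_i\leq b_i$.

The variable $w\ind_\Gamma(Y)$ is $\F_t$-measurable, and therefore $N_\mu=\sum_i\E_\mu[w\psi_i;Y\in\cdot\,]$ for $\mu\in\Lambda$. Consequently,
\[\Prob_\mu(Y\in\cdot\,,\ \tau\leq t)-\tfrac1{24}N_\mu=\sum_{i\geq1}\E_\mu\left[\frac{w(b_i-\psi_i)}{24};\,Y\in\cdot\,\right].\]
The $i$th weight on the right is $\F_{t+s_i}$-measurable and lies in $[0,b_i/24]$. Moreover,
\[\sum_i\frac{b_i}{24}=1,\qquad\sum_i\frac{b_i}{24}(t+s_i)\leq\frac{8t}{24}\sum_ib_i4^i=224S.\]
By \eqref{eqn:basic} the family is $(1,224S)$-representable. Adding the family of Lemma \ref{lem:tail} finishes the proof.
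\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
If $S=0$, then $\tau=0$ a.s.\ and $T=0$ will do. Otherwise take $\nu_\mu$, $N_\mu$ and a representation \eqref{eqn:representation} from Proposition \ref{prop:residual}.

Define an \textit{attempt} as follows. Choose the index $i$ with probability $a_i/36$, and with the remaining probability fail without sampling. If $i$ is chosen, observe a fresh block of the signal of length $T_i$ and apply $\kappa_i$ to its increment. The missing mass of $\kappa_i$ also counts as failure. An attempt has mean length at most $1120S/36$, and its output has the sub-probability law $\nu_\mu/36$. Both $Q_\mu$ and $N_\mu$ are probability measures, so $\nu_\mu(E)=23/24$. Hence an attempt succeeds with probability $23/864$ \textit{for every} $\mu\in\Lambda$, and a successful output has law $\frac{24}{23}\nu_\mu$.

Make $126$ independent attempts on consecutive blocks. The probability $\varrho$ of at least one success does not depend on $\mu$, and
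\[1-\varrho\leq\exp(-126\cdot23/864)<1/24.\]
If there is a success, return the first successful output with probability $23/(24\varrho)$. In all other cases return a draw from $\kappa_0$, applied to the increment over one further block of length $32S$. The returned value has law
\[\tfrac{23}{24}\cdot\tfrac{24}{23}\,\nu_\mu+\tfrac1{24}N_\mu=Q_\mu.\]

Let $T$ be the total length of all $127$ blocks, whether or not they are needed. It is determined by the chosen indices, which can be drawn before observation begins, and
\[\E T\leq126\cdot\frac{1120S}{36}+32S=3952S.\]
Finally, given $(T,X_T)$, the joint law of the indices and of the path on $[0,T]$ does not depend on $\mu$. So the conditional law of the returned value given $(T,X_T)$ is a kernel $\kappa$ of the required kind.
\end{proof}

\section{The value function and the information ratio}\label{sec:value}

We return to the Bayesian problem \eqref{eqn:problem}. Recall $R$ and $V_0$ from \eqref{eqn:fixed} and $\eta$ from \eqref{eqn:eta}. Let $R_*$ denote the convex envelope of $R$ on $[0,\infty)$. Being convex and bounded, it is non-increasing. Part (ii) below shows that a convex envelope still describes the sequential problem when there are many classes, up to a rescaling of time.

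\begin{theorem}\label{thm:value}
Let $n$, $d$, the means and the positive prior be arbitrary, and let $g$ satisfy Assumption \ref{ass:g}.
\begin{enumerate}
\item[(i)] For all $K>0$, we have $V_0(4000K/\eta)\leq V_*(K)\leq V_0(K)$.
\item[(ii)] For all $s\geq0$, we have $R_*(4000s/\eta)\leq\inf\{\E[g(\Pi_\tau)]:\E\tau\leq s\}\leq R_*(s)$.
\item[(iii)] If $g\geq0$, then $V_0(K)\leq(12/\eta)V_*(K)$ for all $K>0$.
\end{enumerate}
\end{theorem}

We first use the symmetries to pass from the average of $\tau$ under the prior to the quantity in \eqref{eqn:S}.

\begin{lemma}\label{lem:symmetrize}
For every stopping time $\tau$ with $\E\tau<\infty$ there is a stopping time $\tilde\tau$ such that $(\tilde\tau,g(\Pi_{\tilde\tau}))$ has the same law as $(\tau,g(\Pi_\tau))$ and
\[\int_0^\infty\max_i\Prob_{\mu_i}(\tilde\tau>t)\,dt\leq\E\tau/\eta.\]
\end{lemma}

\begin{proof}
A symmetry $\gamma$ preserves the distances between the means. Hence there are an orthogonal matrix $O_\gamma$ and a vector $c_\gamma$ with $O_\gamma\mu_i+c_\gamma=\mu_{\gamma(i)}$ for all $i$. Let $X^\gamma_t:=O_\gamma X_t+c_\gamma t$. As $\gamma$ preserves the prior, $(\gamma(\theta),X^\gamma)$ has the same law as $(\theta,X)$, and the posterior computed from $X^\gamma$ is the image of $\Pi$ under $\gamma$. Let $\tau^\gamma$ be the rule $\tau$ applied to $X^\gamma$. Since $\gamma$ preserves $g$, the pair $(\tau^\gamma,g(\Pi_{\tau^\gamma}))$ has the same law as $(\tau,g(\Pi_\tau))$.

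Now let $\tilde\tau$ be $\tau^\gamma$ for an independent, uniformly chosen symmetry $\gamma$. (Two independent uniform variables can be extracted from $U$.) Then $\Prob_{\mu_i}(\tilde\tau>t)$ is constant as $i$ ranges over an orbit. Each orbit has prior mass at least $\eta$, so $\eta\,\Prob_{\mu_i}(\tilde\tau>t)\leq\Prob(\tilde\tau>t)$ for every $i$. Integrating in $t$ gives the claim.
\end{proof}

We also need to translate comparisons of laws into comparisons of penalties. Extend $g$ to $\R_+^n$ by $G(z):=\|z\|_1\,g(z/\|z\|_1)$ and $G(0):=0$. For finite measures $\nu_1,\dots,\nu_n$ with densities $\varphi_1,\dots,\varphi_n$ relative to a measure $\lambda$, put
\[\mathcal{G}(\nu_1,\dots,\nu_n):=\int G(\pi_1\varphi_1,\dots,\pi_n\varphi_n)\,d\lambda.\]
By homogeneity this does not depend on $\lambda$. If $\nu_i$ is the law of an observation given $\theta=i$, then $\mathcal{G}$ is the expected penalty of the resulting posterior. In particular, the laws of $X_T$ give $R(T)$ and the laws $Q_{\mu_i}$ give $\E[g(\Pi_\tau)]$. We will use two standard facts.
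\begin{itemize}
\item[(P1)] Applying a Markov kernel to an observation cannot decrease $\mathcal{G}$. Indeed, the new posterior is a conditional expectation of the old one, and $g$ is concave.
\item[(P2)] If $g\geq0$ and $\nu_i\leq C\nu_i'$ for all $i$, then $\mathcal{G}(\nu)\leq C\,\mathcal{G}(\nu')$. Indeed, $G$ is concave and homogeneous, hence superadditive. Being non-negative, it is then non-decreasing in each coordinate.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:value}]
The upper bounds in (i) and (ii) hold because deterministic times, and mixtures of them, are stopping times. For the other claims, take any $\tau$ with $\E\tau<\infty$ and replace it by the stopping time of Lemma \ref{lem:symmetrize}.

Apply Theorem \ref{thm:exact} with $\Lambda=\{\mu_1,\dots,\mu_n\}$. Together with (P1), it gives a random time $T$, independent of $(\theta,X)$, such that
\[\E T\leq4000\,\E\tau/\eta\qquad\text{and}\qquad\E[R(T)]\leq\E[g(\Pi_\tau)].\]
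It follows that
\[\E\left[K^{-1}\tau+g(\Pi_\tau)\right]\geq\E\left[\frac{\eta T}{4000K}+R(T)\right]\geq V_0(4000K/\eta),\]
which proves (i). If $\E\tau\leq s$, then Jensen's inequality gives $\E[R(T)]\geq R_*(\E T)\geq R_*(4000s/\eta)$, which proves (ii).

For (iii), note that $\E_{\mu_i}\tau\leq\E\tau/\eta$ for all $i$. Corollary \ref{cor:domination} with $k=12$, combined with (P1) and (P2), yields $R(12\,\E\tau/\eta)\leq8\,\E[g(\Pi_\tau)]$. (This is trivial if $\E\tau=0$.) Hence
\[V_0(K)\leq\frac{12\,\E\tau}{\eta K}+8\,\E[g(\Pi_\tau)]\leq\frac{12}{\eta}\,\E\left[K^{-1}\tau+g(\Pi_\tau)\right].\qedhere\]
\end{proof}

A distinctive feature of soft classification, found in \cite{campbell2025soft}, is that a weak signal is not worth observing at all. Theorem \ref{thm:value}(i) locates this threshold, up to a constant factor in a symmetric problem, without solving a stopping problem.

\begin{corollary}
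Let $K_*:=\inf\{K:V_*(K)<g(\pi)\}$ and $K_0:=\inf\{K:V_0(K)<g(\pi)\}$. Under Assumption \ref{ass:g}, $K_*\leq K_0\leq4000K_*/\eta$.
\end{corollary}

The weight of Proposition \ref{prop:weight} also gives a sharp inequality for the posterior itself. It explains why stopping cannot gain much in a symmetric problem. The penalty that is \textit{typical} at time $t$ is achieved \textit{on average} by time $4t$, rare unfavorable samples included.

\begin{proposition}\label{prop:geometric}
Suppose that the problem is symmetric and that $g\geq0$ satisfies Assumption \ref{ass:g}. Then for all $t>0$,
\[\E[g(\Pi_{4t})]\leq\exp\left(\E[\log g(\Pi_t)]\right).\]
\end{proposition}

\begin{proof}
Fix $q,\epsilon>0$ and let $k:=4(1+q)$, so that $s=1-4/k=q/(1+q)$. Put $H:=g(\Pi_t)+\epsilon$ and $w:=(\epsilon/H)^{1+q}$. This weight is a function of $X_t$. By symmetry its law is the same under every $\Prob_{\mu_i}$.

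Consider the kernel $\E[u\ind_\Gamma(X_t)|X_{kt}=x]$. By \eqref{eqn:weighted}, its output has a law bounded by $(\E[w^s])^{-1/s}\,\E_{\mu_i}[w;X_t\in\cdot\,]$ under $\Prob_{\mu_i}$. From (P1) and (P2) we obtain
\[R(kt)\leq\left(\E[w^s]\right)^{-1/s}\E[wg(\Pi_t)]\leq\left(\E[w^s]\right)^{-1/s}\E[wH]=\left(\E[H^{-q}]\right)^{-1/q}.\]
The function $R$ is continuous, so letting $q\downarrow0$ gives $R(4t)\leq\exp(\E[\log H])$. Now let $\epsilon\downarrow0$.
\end{proof}

\section{Sharpness and comparison with the classic problem}\label{sec:sharp}

The classic test between two drifts turns out to be extremal for the results of Section \ref{sec:domination}. Let $\Phi$ denote the standard normal distribution function. We use that a test between the drifts $\pm m$ based on $X_T$ has average error probability at least $\Phi(-m\sqrt T)$, and that $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$.

\begin{proposition}\label{prop:sharp}
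The following hold already for $d=1$ and two drifts.
\begin{enumerate}
\item[(i)] The exponent $T/(T-4t)$ in Theorem \ref{thm:domination} cannot be decreased.
\item[(ii)] For $k<4$, Corollary \ref{cor:domination} fails for every finite constant $C_k$.
\item[(iii)] Neither the constant $4000$ in Theorems \ref{thm:exact} and \ref{thm:value}(i), nor the constant $4$ in Proposition \ref{prop:geometric}, can be replaced by a number less than $4$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i) we may take $t=1$ by scaling. Consider the drifts $\pm m$ and put $\lambda:=(T-4)/2$. Let $\tau=1$ if $|X_1|\geq(1+\lambda)m$, and $\tau=2$ otherwise. Suppose \eqref{eqn:domination} holds with an exponent $\gamma\geq0$. Testing with the sign of the simulated value of $X_1$, we get
\[\Phi(-m\sqrt T)\leq\Phi(-\lambda m)^{-\gamma}\,\Phi(-(2+\lambda)m).\]
Letting $m\to\infty$ gives $T\geq(2+\lambda)^2-\gamma\lambda^2$, which rearranges to $\gamma\geq T/(T-4)$.

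For (ii) and (iii) take the drifts $\pm1$. Wald's test stops when $|X_t|=\frac12\log\frac{1-\epsilon}{\epsilon}$. Under both drifts it has error probability $\epsilon$ and expected duration $S=\frac12(1-2\epsilon)\log\frac{1-\epsilon}{\epsilon}$. A sample of length $kS$ has average error at least $\Phi(-\sqrt{kS})=\epsilon^{k/4+o(1)}$ as $\epsilon\downarrow0$, which proves (ii).

Finally, let the prior be uniform and $g(p)=p_1\wedge p_2$, so that $R(T)=\Phi(-\sqrt T)$. As $K\to\infty$ we have $V_0(K)\sim2K^{-1}\log K$, while Wald's test with $\epsilon=1/K$ gives $V_*(K)\leq K^{-1}(\frac12\log K+1)$. So $V_0(CK)\leq V_*(K)$ for all $K$ requires $C\geq4$. Theorem \ref{thm:exact} implies Theorem \ref{thm:value}(i) with the same constant, so the same bound applies to it. For Proposition \ref{prop:geometric}, note that $\log R(Ct)\sim-Ct/2$ and $\E[\log g(\Pi_t)]\sim-2t$ as $t\to\infty$.
\end{proof}

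Without symmetry there is a second source of savings, namely learning that the instance at hand is an easy one. It accounts for the factor $1/\eta$. Note that $\eta\leq1/2$ whenever $\eta\neq1$.

\begin{proposition}\label{prop:eta}
For every $\eta\in(0,1/2]$ there is a three-class problem with the cross-entropy penalty and with this value of $\eta$ in which $V_*(K)<V_0(K/(2\eta))$ for $K=4$.
\end{proposition}

\begin{proof}
Take the means $(1,0)$, $(-1,0)$ and $(0,\rho)$, with prior $(\eta/2,\eta/2,1-\eta)$. The orbits are $\{1,2\}$ and $\{3\}$. Let $R_2$ be the function $R$ for the first two classes alone, and let $P_t$ be the posterior probability of the first class in that problem. It\^o's formula gives
\[R_2(T)=\log2-2\int_0^T\E[P_t(1-P_t)]\,dt.\]
Thus $R_2(T)\geq\log2-T/2$ and $R_2'(0)=-1/2$. Revealing whether $\theta=3$ can only lower the expected entropy, so $R(T)\geq\eta R_2(T)$. Hence $V_0(2/\eta)\geq\eta\log2$.

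Now choose $T>0$ with $T/4+R_2(T)<\log2$, and let $\epsilon\in(0,T)$. Stop at time $\epsilon$ if the second coordinate of $X_\epsilon$ exceeds $\rho\epsilon/2$, and at time $T$ otherwise. As $\rho\to\infty$, this decision identifies the event $\{\theta=3\}$ with probability tending to $1$, and the total risk for $K=4$ tends to $(1-\eta)\epsilon/4+\eta(T/4+R_2(T))$. For small $\epsilon$ this is less than $\eta\log2$.
\end{proof}

Corollary \ref{cor:domination} only requires a bound on $\sup_\mu\E_\mu\tau$. In Theorem \ref{thm:exact}, however, the supremum cannot be moved outside the integral.

\begin{proposition}\label{prop:S}
There is a constant $c_0>0$ with the following property. For every $n$ there are $2n$ drifts in $\R^2$ and a stopping time with $\sup_\mu\E_\mu\tau\leq2$ such that any exact simulation as in Theorem \ref{thm:exact} has $\E T\geq c_0n$.
\end{proposition}

\begin{proof}
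Take $\mu_j^\pm:=(2j,\pm2^{-j/2})$ for $1\leq j\leq n$. At time $1$, let $J$ be the index for which $2J$ is closest to the first coordinate of $X_1$. Continue until time $2^J$ with probability $2^{-J}$, and otherwise stop. Then $\E_\mu\tau\leq2$. Under $\mu_j^\pm$ the event $\{\tau=2^j\}$ is independent of the second coordinate, and its probability is at least $2^{-j-1}$ and does not depend on the sign.

For probability measures $P,P'$ let $D(P,P'):=\sup_\Gamma\{P(\Gamma)-2P'(\Gamma)\}$. This quantity cannot increase under a Markov kernel. For the unit-variance normal laws with means $\pm\sqrt x$ it equals $\psi(x):=\E[(L-2)^+]$, where $L:=\exp(2\sqrt x\,\xi-2x)$ and $\xi$ is scalar. An exact simulation therefore requires
\[2^{-j-1}\psi(1)\leq D\big(Q_{\mu_j^+},Q_{\mu_j^-}\big)\leq\E[\psi(2^{-j}T)],\qquad1\leq j\leq n.\]
Since $\psi\leq1$ and $(L-2)^+\leq(L-1)^4$, there is a constant $C$ with $\psi(x)\leq C\min\{1,x^2\}$. Hence $\sum_j2^j\psi(2^{-j}T)\leq4CT$. Multiplying the display by $2^j$ and summing gives $n\psi(1)/2\leq4C\,\E T$, and $\psi(1)>0$.
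\end{proof}

\begin{remark}[The role of the noise]\label{rem:noise}
Nothing similar holds for arbitrary i.i.d.\ observations. Suppose each observation reveals a binary label with probability $1/2$ and is blank otherwise. A sequential observer makes no errors and uses two observations on average. An observer whose finite sample size is independent of the data errs with positive probability.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have shown that a stopping rule for a Brownian signal can be replaced by a sample size chosen in advance, in any dimension and for all losses at once. The price is a constant factor relative to the worst-case duration of the rule. That duration is measured by $\sup_\mu\E_\mu\tau$ if a constant factor in the risk is acceptable, and by the integral \eqref{eqn:S} if the replacement is to be exact. For soft classification this determines, up to an absolute constant, the largest increase in the information ratio that stopping can be worth at a given value of $\eta$. Several questions remain.

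\begin{enumerate}
\item[(i)] What is the best constant in Theorem \ref{thm:exact}? In particular, does $V_0(4K)\leq V_*(K)$ hold in every symmetric problem? Proposition \ref{prop:geometric} is consistent with this but does not prove it.
\item[(ii)] Which other observation models admit such results? Remark \ref{rem:noise} shows that some condition is needed, and the proofs suggest a form of hypercontractivity.
\item[(iii)] Our kernels are explicit, but they involve high-dimensional Gaussian integrals. We do not know whether they can be sampled efficiently from a simulator for the stopping rule.
\item[(iv)] The observer here controls only the duration of the experiment. It is natural to ask what remains true when the observer can also choose which coordinates of the signal to watch.
\end{enumerate}

\end{document}
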